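\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,enumerate,hyperref}
\usepackage[ruled]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwProcedure}{Procedure}
\SetKwInput{KwOutput}{Output}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon_{n,d}}
\newcommand{\Cor}{C^{\mathrm{oracle}}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Comparing prediction intervals with an oracle that cannot be learned:\\ sharp thresholds in Gaussian single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
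Conformal quantile regression is justified by its convergence to an oracle interval, which is unknown on real data. We ask how many observations are needed to estimate the width of the oracle, the distance of a given band from it, and the conditional coverage error of that band. We take $d$ standard Gaussian covariates and a bounded response that depends on one unknown linear index. The conditional distribution is also unknown; it is Lipschitz in the index, has a density bounded above and below, and carries some first-order signal. For $n\le d$, the minimax error for each of the three quantities (for the worst band, in the last two cases) is of order $\sqrt{\log(ed/n)/\log(ed)}$. Consistent evaluation is thus possible exactly when $n=d^{1-o(1)}$. This includes sample sizes $n=o(d)$, at which no method can adapt to the index. Below that range we find infinitely many sharp thresholds, at $n=d^{1/2},d^{2/3},d^{3/4},\ldots$, and we identify the exact limit of the minimax error for the oracle width between consecutive thresholds. The main new tool is an inequality that compares two mixtures of product distributions.
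\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Let $X\in\R^d$ and $Y\in\R$, fix $\alpha\in(0,1)$, and write $q_\tau(x)$ for the $\tau$-quantile of $Y$ given $X=x$. Conformal quantile regression~\cite{romano,kivaranovic} produces marginally valid bands that aim at the oracle
\[
\Cor(x)=[q_{\alpha/2}(x),\,q_{1-\alpha/2}(x)].
\]
Sesia and Cand\`es~\cite{sesia} showed that these bands approach the oracle when the underlying quantile estimates are consistent. In their simulation, a heteroscedastic single-index model with $d=100$, each method is plotted against the width of the oracle. Their real data offer no such benchmark, and there the methods are compared by width and marginal coverage. This leaves open whether the best method is close to the oracle or all of them are far from it.

For a fitted band $\hat C$, held fixed, the missing quantities are
\begin{equation}\label{eq:targets}
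\begin{gathered}
W=\E\,L\big(\Cor(X)\big),\qquad
D(\hat C)=\E\,L\big(\hat C(X)\,\triangle\,\Cor(X)\big),\\
\Delta(\hat C)=\E\,\big|\P[Y\in\hat C(X)\mid X]-(1-\alpha)\big|,
\end{gathered}
\end{equation}
where $L$ is Lebesgue measure and $\triangle$ is the symmetric difference. The obvious way to estimate them is to learn how $Y$ depends on $X$. Existing diagnostics for conditional coverage likewise search for a badly covered region or fit a model of the coverage~\cite{cauchois,zhou}. But the benchmark is most needed when learning is too hard. Can a band be compared with an oracle that nobody can learn?

We answer this question for single-index models with Gaussian covariates, under the regularity conditions of Section~\ref{sec:theory}. With $n\le d$ observations, the optimal error for the quantities in~\eqref{eq:targets} is of order
\[
\eps=\sqrt{\frac{\log(ed/n)}{\log(ed)}}.
\]
For instance, $n=d/\log^{10}d$ observations suffice for consistency, although no method trained on them improves asymptotically on a constant interval, for the worst index. On the other hand, $n=d^{0.99}$ observations do not suffice. We also determine exactly what such smaller samples reveal: the $k$th conditional moment of the index given the response becomes visible when $n$ passes $d^{k/(k+1)}$.

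\subsection{Deconvolving a weak estimate of the index}

Let $\psi:\R\to\{-1,1\}$ be such that $\mu=\E[\psi(Y)X]\neq0$. Put $\beta=\mu/\|\mu\|$ and $U=\beta^\top X$. In a Gaussian single-index model, $U$ is the index up to sign~\cite{brillinger}. When $n\ll d$, the empirical version of $\beta$ is nearly orthogonal to $\beta$: their inner product $\rho$ is of order $\sqrt{n/d}$. It is useless for prediction, but $\rho$ can be estimated accurately once $n\gg\sqrt d$.

Let $h_0,h_1,\ldots$ be the orthonormal Hermite polynomials, and let $V$ be the estimated index of a new observation. Then $\E[f(X,Y)h_j(V)]$ is close to $\rho^j\,\E[f(X,Y)h_j(U)]$. Dividing by $\rho^j$ recovers the expectation of any function that is a polynomial of low degree in $U$.

Other functions are first approximated by polynomials. Let $J$ be an independent random variable with density $G(t)\propto(\sin(t/4)/t)^4$. Then $\E|J|<\infty$, and the characteristic function of $J$ vanishes outside $[-1,1]$. For a degree $k$ and a bounded function $g$, define
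\begin{equation}\label{eq:smooth}
\omega=\sqrt{k+1}/6,\qquad g_\omega(u,x,y)=\E\,g(u+J/\omega,x,y).
\end{equation}
Algorithm~\ref{alg} estimates $\E\,g(U,X,Y)$.

\begin{algorithm}[!htb]
\KwInput{data $\{(X_i,Y_i)\}_{i=1}^n$; $\psi$; a lower bound $\lambda>0$ on $\|\mu\|$; a function $g$ with $|g|\le1$.}
\KwProcedure{}
take disjoint sets $\mathcal I_1,\mathcal I_2\subset\{1,\ldots,n\}$ of size $m=\lfloor n/2\rfloor$\;
on $\mathcal I_1$, compute $b=\frac1m\sum_i\psi(Y_i)X_i$ and $\hat S=\frac1{m(m-1)}\sum_{i\ne i'}\psi(Y_i)\psi(Y_{i'})X_i^\top X_{i'}$\;
set $\hat\beta=b/\|b\|$ and $\hat\rho=\max\{\hat S,\lambda^2/2\}^{1/2}/\|b\|$\;
define $\hat m_j(f)=\hat\rho^{-j}\,\frac1m\sum_{i\in\mathcal I_2}f(X_i,Y_i)\,h_j(\hat\beta^\top X_i)$\;
set $\Lambda=12d/(\lambda^2n)$ and $k=\lfloor\log n/(2\log\Lambda)\rfloor$\;
write the degree-$k$ Taylor polynomial of $g_\omega(\cdot,x,y)$ at $0$ as $\sum_{j\le k}f_j(x,y)h_j(u)$.

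\KwOutput{$\hat\theta(g)=\sum_{j\le k}\hat m_j(f_j)$, truncated to $[-1,1]$.}
\caption{Estimating an expectation along an unknown direction}\label{alg}
\end{algorithm}

\section{Theoretical analysis}\label{sec:theory}

Our first result requires no model for the response.

\begin{assumption}[Gaussian design]\label{a:design}
The observations are i.i.d.\ copies of $(X,Y)$, with $X\sim N(0,I_d)$.
\end{assumption}

Any known mean and nonsingular covariance reduce to this case by a change of variables.

\begin{theorem}\label{thm:free}
Suppose Assumption~\ref{a:design} holds, $\|\E[\psi(Y)X]\|\ge\lambda$, and $4\le n\le d$. If $g(u,x,y)$ is measurable, bounded by $1$ in absolute value, and $1$-Lipschitz in $u$, then
\[
\E\,\big|\hat\theta(g)-\E\,g(U,X,Y)\big|\le C\eps,
\]
where $C$ depends only on $\lambda$.
\end{theorem}

For example, $g(u,x,y)=w(u)\I[y\in\hat C(x)]$, with $w$ a bounded Lipschitz weight, measures how the coverage of an arbitrary band varies along the unknown direction $\beta$. To reach the oracle itself, we assume that this direction is the only relevant one.

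\begin{assumption}[regular single-index model]\label{a:model}
For some unit vector $\beta$, we have $\P[Y\le y\mid X]=F(y\mid\beta^\top X)$. Each $F(\cdot\mid u)$ is a distribution on $[0,1]$ with density between $1/M$ and $M$, and each $F(y\mid\cdot)$ is $M$-Lipschitz.
\end{assumption}

We call $F$ the \emph{link}. With $U=\beta^\top X$, its \emph{moments} are the functions
\[
a_j(y)=\E\big[h_j(U)\I[Y\le y]\big]=\E[h_j(U)F(y\mid U)],\qquad j\ge0.
\]

\begin{assumption}[first-order signal]\label{a:signal}
$\sup_y|a_1(y)|\ge\lambda$.
\end{assumption}

Assumption~\ref{a:signal} is a quantitative version of having generative exponent one in the sense of~\cite{damian}. Let $\F$ be the class of links satisfying Assumptions~\ref{a:model}--\ref{a:signal}. From here on we fix $M\ge2$ and $0<\lambda\le\alpha(1-\alpha)/3000$; these ranges serve only to place our hard examples in $\F$. The constants $c,C,d_0$ depend only on $\alpha,M,\lambda$.

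A \emph{band} is a measurable map $\hat C$ from $\R^d$ to closed subintervals of $[0,1]$. It may have been trained in any way on other data.

\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{a:design}--\ref{a:signal} hold, $d\ge d_0$ and $1\le n\le d$. Let $\theta$ be any of $W$, $D(\hat C)$, $\Delta(\hat C)$, and let
\[
R_{n,d}(\theta)=\inf_{\hat\theta}\ \sup_{F\in\F,\ \|\beta\|=1}\E|\hat\theta-\theta|.
\]
\begin{enumerate}[(i)]
\item For every band $\hat C$, we have $R_{n,d}(\theta)\le C\eps$.
\item For the band $\hat C\equiv[\alpha/2,1-\alpha/2]$, we have $R_{n,d}(\theta)\ge c\,\eps$.
\end{enumerate}
In particular, as $d\to\infty$ with $n\le d$, $R_{n,d}(W)\to0$ if and only if $\log n/\log d\to1$.
\end{theorem}

The estimators in (i) are explicit. The proof of (ii) exhibits two indistinguishable models. In one, $\hat C$ is exactly the oracle. In the other, it has the same marginal coverage but a conditional coverage error of order $\eps$. The same construction shows that the rate in Theorem~\ref{thm:free} is optimal for the worst $g$.

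The next theorem describes the range in which consistency fails. The reflected link $F(y\mid-u)$ with direction $-\beta$ gives the same distribution as $(F,\beta)$, so links can only be identified up to reflection.

\begin{definition}[$k$-equivalence]
We write $F\equiv_k\tilde F$ if the moments $a_0,\ldots,a_k$ of $F$ coincide with those of $\tilde F$, or with those of its reflection.
\end{definition}

Equivalently, the two links give the same law of $Y$ and, up to reflection, the same first $k$ moments of $U$ given $Y$. We write $a\ll b$ for $a/b\to0$.

\begin{theorem}\label{thm:stairs}
Suppose Assumptions~\ref{a:design}--\ref{a:signal} hold. Fix $k\ge0$ and let $d\to\infty$.
\begin{enumerate}[(i)]
\item Consider testing $F\in\F$ against $\tilde F\in\F$, with errors measured in the worst case over $\beta$. If $F\equiv_k\tilde F$ and $n\ll d^{(k+1)/(k+2)}$, the two error probabilities of any test sum to at least $1-o(1)$. If $F\not\equiv_k\tilde F$ and $n\gg d^{k/(k+1)}$, there is a test for which both tend to zero.
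\item If $d^{k/(k+1)}\ll n\ll d^{(k+1)/(k+2)}$, then
\[
R_{n,d}(W)\ \longrightarrow\ \Gamma_k=\tfrac12\sup\big\{|W(F)-W(\tilde F)|:\ F,\tilde F\in\F,\ F\equiv_k\tilde F\big\}.
\]
Moreover, $c/\sqrt{k+1}\le\Gamma_k\le C/\sqrt{k+1}$ for all $k$.
\end{enumerate}
\end{theorem}

Thus, as a function of $\log n/\log d\in(0,1)$, the limiting risk is a step function. It has infinitely many jumps, all at points of the form $k/(k+1)$.

The proofs are in Appendix~\ref{sec:proofs}. The closest earlier results concern parametric links. In a Gaussian linear model, $W$ is determined by the noise variance, which can be estimated once $n\gg\sqrt d$~\cite{dicker,verzelen}. Kong and Valiant~\cite{kong} posed the general problem of estimating how well one could predict without being able to predict, and treated linear and logistic regression. Our statistic $\hat S$ comes from this line of work. Zhang, Ma and Zhu~\cite{zhang} treat the length of a population prediction interval as a semiparametric estimand.

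For unknown links, Sawaya, Uematsu and Imaizumi~\cite{sawaya} estimate the mean function by deconvolving a noisy index, with $n$ proportional to $d$. We use the same basic idea, but deconvolve with Hermite polynomials, as Wu and Yang~\cite{wu} do for Gaussian mixtures. This reaches $n=d^{1-o(1)}$. Exponents of the form $1-1/k$ or $1-2/k$ are familiar from problems with unknown covariance~\cite{kong,spectrum} and from testing discrete distributions~\cite{valiant}. To our knowledge, neither the rate in Theorem~\ref{thm:rate} nor the thresholds beyond $\sqrt d$ in Theorem~\ref{thm:stairs} were known for single-index models.

Our lower bounds hide a moment-matched perturbation in a random direction, as in~\cite{dks,damian}. Such arguments usually compare a mixture with a null model in which $X$ and $Y$ are independent. That fails here: for $n\gg\sqrt d$, Assumption~\ref{a:signal} makes every model in the class easy to tell from the null. Lemma~\ref{lem:mix} compares two mixtures directly. Replacing observations one at a time would give that lemma with $n^2$ in place of $n$, which is too weak for Theorem~\ref{thm:stairs}. We gain the missing factor by averaging over the sample size, a device related to the one in~\cite{montanari}.

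\section{Implications for empirical comparisons}

Theorem~\ref{thm:rate} should be read together with the following version of the familiar fact that a direction cannot be learned from $o(d)$ noisy observations.

\begin{proposition}\label{prop}
Under Assumption~\ref{a:design}, fix $F\in\F$ and let $n=o(d)$. Let $\hat C$ be any band computed from $n$ observations, even with knowledge of $F$. Then, for $\theta\in\{D,\Delta\}$,
\[
\sup_{\|\beta\|=1}\E\,\theta(\hat C)\ \ge\ \min_I\theta(I)-o(1),
\]
where $I$ ranges over constant intervals.
\end{proposition}

For $\theta=D$ the minimum is positive unless the oracle is constant. There are therefore two regimes below $n=d$. When $n=d^{1-o(1)}$ and $n=o(d)$, no black box or conformity score approaches a nonconstant oracle uniformly in $\beta$. Even so, the shortfall of any fitted band can be estimated consistently, and two bands can be ranked by $D$ or $\Delta$ whenever they differ by much more than $\eps$. When $n\le d^{1-\delta}$ for a fixed $\delta>0$, no diagnostic can estimate the shortfall consistently over all bands and links.

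These are statements about what is possible in principle. The optimal rate is logarithmic, and we have run no experiments. The results also do not cover the simulation in~\cite{sesia} literally: it has uniform covariates, an unbounded response and a sparse index.

\section{Conclusion}

Earlier work established that conformal quantile regression approaches the oracle if the quantiles can be learned~\cite{sesia}. We have determined, in a regular Gaussian single-index model with $n\le d$, when the distance to the oracle can be measured without learning them. With an unknown conditional distribution this takes $d^{1-o(1)}$ observations, against about $\sqrt d$ for the oracle width in a linear model. The thresholds $d^{k/(k+1)}$ connect the two.

Some questions remain. The power of the logarithm in Theorem~\ref{thm:rate} is specific to our class; in particular, the lower bound for $W$ uses a density that jumps at the quantile. We have not treated smoother links, several indices, non-Gaussian covariates or unknown covariance. Lemma~\ref{lem:mix} uses no Gaussian structure and may help in those settings.

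\begin{thebibliography}{99}\small
\bibitem{romano} Y.~Romano, E.~Patterson, and E.~J. Cand\`es, ``Conformalized quantile regression,'' \emph{NeurIPS}, 2019.
\bibitem{kivaranovic} D.~Kivaranovic, K.~D. Johnson, and H.~Leeb, ``Adaptive, distribution-free prediction intervals for deep neural networks,'' arXiv:1905.10634, 2019.
\bibitem{sesia} M.~Sesia and E.~J. Cand\`es, ``A comparison of some conformal quantile regression methods,'' arXiv:1909.05433, 2019.
\bibitem{cauchois} M.~Cauchois, S.~Gupta, and J.~C. Duchi, ``Knowing what you know: valid and validated confidence sets in multiclass and multilabel prediction,'' \emph{Journal of Machine Learning Research}, vol.~22, 2021.
\bibitem{zhou} Z.~Zhou, X.~Zhang, C.~Tao, and Y.~Yang, ``Conformal prediction assessment: a framework for conditional coverage evaluation and selection,'' arXiv:2603.27189, 2026.
\bibitem{brillinger} D.~R. Brillinger, ``A generalized linear model with `Gaussian' regressor variables,'' in \emph{A Festschrift for Erich L. Lehmann}, Wadsworth, 1983.
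\bibitem{damian} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' \emph{COLT}, 2024.
\bibitem{dicker} L.~H. Dicker, ``Variance estimation in high-dimensional linear models,'' \emph{Biometrika}, vol.~101, 2014.
\bibitem{verzelen} N.~Verzelen and E.~Gassiat, ``Adaptive estimation of high-dimensional signal-to-noise ratios,'' \emph{Bernoulli}, vol.~24, 2018.
\bibitem{kong} W.~Kong and G.~Valiant, ``Estimating learnability in the sublinear data regime,'' \emph{NeurIPS}, 2018.
\bibitem{zhang} W.~Zhang, Y.~Ma, and L.~Zhu, ``Is it worth collecting additional covariates?'' arXiv:2611.24031, 2026.
\bibitem{sawaya} K.~Sawaya, Y.~Uematsu, and M.~Imaizumi, ``High-dimensional single-index models: link estimation and marginal inference,'' arXiv preprint, 2024.
\bibitem{wu} Y.~Wu and P.~Yang, ``Optimal estimation of Gaussian mixtures via denoised method of moments,'' \emph{Annals of Statistics}, vol.~48, 2020.
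\bibitem{spectrum} W.~Kong and G.~Valiant, ``Spectrum estimation from samples,'' \emph{Annals of Statistics}, vol.~45, 2017.
\bibitem{valiant} P.~Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM Journal on Computing}, vol.~40, 2011.
\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' \emph{FOCS}, 2017.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Transactions on Telecommunications}, vol.~19, 2008.
\bibitem{boas} R.~P. Boas, \emph{Entire Functions}. Academic Press, 1954.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $K=k+1$, $\varphi$ is the standard normal density, and constants may change from line to line.

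\subsection{Upper bounds}

Write $m_j(f)=\E[f(X,Y)h_j(U)]$ and $\eta=(d/n^2)^{1/3}$.

\begin{lemma}\label{lem:moments}
In the setting of Theorem~\ref{thm:free}, suppose $\eta\le1$. There is an event $\G$ with $\P[\G^c]\le C\eta$ such that, for every $j\le1/\eta$ and every bounded $f$,
\[
\E\big[|\hat m_j(f)-m_j(f)|\,\I_\G\big]\le C(j+1)\Big(\sqrt{\Lambda^j/n}+\eta\Big)\|f\|_\infty .
\]
If $Y$ is independent of $X$ given $U$, the bound also holds with a supremum over the functions $f=\I[Y\le y]$ inside the expectation.
\end{lemma}

\begin{proof}
Let $s=\|\mu\|\in[\lambda,1]$. The U-statistic $\hat S$ has mean $s^2$ and variance at most $4/m+2d/(m(m-1))\le Cd/n^2$. The variable $\beta^\top b$ has mean $s$ and variance at most $1/m$. Let $\G$ be the event that
\[
|\hat S/s^2-1|\le\eta/4,\qquad|\beta^\top b/s-1|\le\eta/4,\qquad\frac1m\sum_{i\in\mathcal I_1}\|X_i\|^2\in[d/2,2d].
\]
Chebyshev's inequality gives $\P[\G^c]\le C\eta$. Since $\|b\|^2=m^{-2}\sum_i\|X_i\|^2+(1-1/m)\hat S$, on $\G$ we have $d/(2m)\le\|b\|^2\le3d/m$.

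Write $\hat\beta=\rho\beta+w$ with $w\perp\beta$. On $\G$, we have $\hat\rho^{-2}\le\Lambda$ and $|\rho/\hat\rho-1|\le\eta$, and hence $|(\rho/\hat\rho)^j-1|\le2j\eta$. Let $P$ be the projection orthogonal to $\beta$. Then $w=Pb/\|b\|$, and $Pb$ has mean zero and covariance $P/m$, because $P\mu=0$ and $\psi^2=1$. Therefore
\begin{equation}\label{eq:w}
\E[ww^\top\I_\G]\preceq(2/d)I_d .
\end{equation}

Let $T$ be the symmetric tensor of degree-$j$ Hermite coefficients of $\E[f\mid X]$. Its Frobenius norm is at most $\|f\|_\infty$, and $\E[f\,h_j(v^\top X)]=\langle T,v^{\otimes j}\rangle$ for every unit vector $v$. Replacing the factors $\hat\beta$ by $\rho\beta$ one at a time gives
\[
\big|\langle T,\hat\beta^{\otimes j}\rangle-\rho^jm_j(f)\big|\le j\,\|T(w)\|,
\]
where $T(w)$ is $T$ contracted once with $w$. By~\eqref{eq:w}, $\E[\|T(w)\|^2\I_\G]\le2\|f\|_\infty^2/d$.

Given the data in $\mathcal I_1$, the average over $\mathcal I_2$ that appears in $\hat m_j(f)$ has mean $\langle T,\hat\beta^{\otimes j}\rangle$ and variance at most $\|f\|_\infty^2/m$. The expectation in the lemma is thus at most
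\[
\Big\{\Lambda^{j/2}\big(m^{-1/2}+j\sqrt{2/d}\big)+2j\eta\Big\}\|f\|_\infty ,
\]
which proves the first claim because $n\le d$.

For the second claim, $T$ is a multiple of $\beta^{\otimes j}$, so $T(w)=0$. By symmetrization, followed by Doob's $L^2$ inequality with the observations sorted by $Y_i$, the expected supremum of the sampling error is at most $4/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
If $d$ is bounded or $n\le d^{3/4}$, then $\eps$ is bounded below and there is nothing to prove. Otherwise,
\begin{equation}\label{eq:tuning}
\eta\le d^{-1/6},\qquad\sqrt{\Lambda^k/n}\le n^{-1/4}\le d^{-1/6},\qquad c\,\eps^{-2}\le K\le1+\log d .
\end{equation}
Bernstein's inequality~\cite[Chapter~11]{boas} states that a function bounded by $1$, with Fourier transform supported in $[-\omega,\omega]$, has $j$th derivative bounded by $\omega^j$. Hence the Taylor remainder of $g_\omega$ is at most $(\omega|u|)^K/K!$, uniformly in $(x,y)$. Since $\E U^{2K}\le K^K$ and $K!\ge(K/e)^K$, this envelope has Gaussian $L^2$ norm at most $(e\omega/\sqrt K)^K\le2^{-K}$. Consequently $|f_j|\le2$ and
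\[
\Big|\sum_{j\le k}m_j(f_j)-\E\,g_\omega(U,X,Y)\Big|\le2^{-K}.
\]
Lemma~\ref{lem:moments}, \eqref{eq:tuning} and $\eps\ge(\log ed)^{-1/2}$ now give
\begin{equation}\label{eq:anyg}
\E\big|\hat\theta(g)-\E\,g_\omega(U,X,Y)\big|\le CK^2d^{-1/6}+2^{-K}\le C\eps .
\end{equation}
So far we have used only $|g|\le1$. If $g$ is $1$-Lipschitz in $u$, then $|g_\omega-g|\le\E|J|/\omega\le C\eps$, which completes the proof.
\end{proof}

The next lemma recovers a Lipschitz function pointwise from its first moments.

\begin{lemma}\label{lem:recover}
Let $\omega=\sqrt K/6$. There are functions $e_0,\ldots,e_k$ on $[-\omega,\omega]$, bounded by $C\omega e^{K/36}$, such that every $M$-Lipschitz $f:\R\to[0,1]$ satisfies
\[
\sup_{|v|\le\omega}\Big|f(v)-\sum_{j\le k}e_j(v)\,\E[f(U)h_j(U)]\Big|\le C/\sqrt K .
\]
\end{lemma}

\begin{proof}
Let $c_\omega=\int\varphi(t)G(\omega t)\,dt=\omega^{-1}\E\,\varphi(J/\omega)\ge c/\omega$, and define
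\[
H_v(u)=c_\omega^{-1}e^{vu-v^2/2}\,G(\omega(u-v)),\qquad e_j(v)=\E[H_v(U)h_j(U)].
\]
Then $\E[f(U)H_v(U)]=c_\omega^{-1}\int f(v+t)\varphi(t)G(\omega t)\,dt$, which is within $CM/\omega$ of $f(v)$.

By Fourier inversion, $G(t)=\int_{-1}^1e^{i\xi t}\,\hat G(\xi)\,d\xi$ for a function with $|\hat G|\le1/(2\pi)$. With $z=v+i\omega\xi$,
\[
H_v(u)=c_\omega^{-1}\int_{-1}^1e^{-\omega^2\xi^2/2}\,e^{zu-z^2/2}\,\hat G(\xi)\,d\xi,
\qquad e^{zu-z^2/2}=\sum_j\frac{z^j}{\sqrt{j!}}\,h_j(u).
\]
Since $|z|^2\le K/18$, we obtain $e_j(v)^2\le C\omega^2(K/18)^j/j!\le C\omega^2e^{K/18}$. Moreover,
\[
\sum_{j\ge K}e_j(v)^2\le C\omega^2\sum_{j\ge K}(e/18)^j\le C/K.
\]
Parseval's identity and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. We may assume $n'>d^{3/4}$, since otherwise $\eps$ is bounded below. Note that $\varepsilon_{n',d}\le C\eps$. All targets and estimates are bounded, so we may ignore events of probability $O(d^{-1/6})$.

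\emph{Step 1: choosing $\psi$.} Let $\psi_y(Y)=2\I[Y\le y]-1$, so that $\E[\psi_y(Y)X]=2a_1(y)\beta$. The function $a_1$ is $M$-Lipschitz. Hence a fixed grid of mesh $\lambda/(2M)$ contains a point with $2|a_1(y)|\ge\lambda$. On the first part of the sample, pick the grid point $y_0$ with the largest value of $\hat S$. By Chebyshev's inequality and a union bound, $2|a_1(y_0)|\ge\lambda/2$ with probability at least $1-Cd/n^2$.

Condition on such a $y_0$. After reflecting $(F,\beta)$ if necessary, which changes neither the distribution of the data nor the targets, we have $a_1(y_0)>0$. Below we use $\psi_{y_0}$ and $\lambda/2$ in Algorithm~\ref{alg}.

\emph{Step 2: estimating the link.} On the second part, compute $\hat a_j(y)=\hat m_j(\I[Y\le y])$ and set $\hat F(y\mid v)=\sum_{j\le k}e_j(v)\hat a_j(y)$. Let $\Xi$ be the supremum of $|\hat F-F|$ over all $y$ and $|v|\le\omega$. By Lemmas~\ref{lem:moments}--\ref{lem:recover} and~\eqref{eq:tuning},
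\[
\E[\Xi\,\I_\G]\le C/\sqrt K+C\omega e^{K/36}K^2d^{-1/6}\le C\eps .
\]
Let $\hat q_\tau(v)=\inf\{y\in[0,1]:\hat F(y\mid v)\ge\tau\}$, with $\inf\emptyset=1$, and view $q_\tau$ as a function of the index. Since the density is at least $1/M$, we have $|\hat q_\tau(v)-q_\tau(v)|\le M\Xi$ for $|v|\le\omega$. For the same reason, $q_\tau$ is $M^2$-Lipschitz.

\emph{Step 3: estimating the target.} Write $\hat C(x)=[c_1(x),c_2(x)]$. Each target equals $\E\,g(U,X)$, where $g(u,x)$ is one of
\begin{gather*}
q_{1-\alpha/2}(u)-q_{\alpha/2}(u),\qquad
L\big(\hat C(x)\triangle[q_{\alpha/2}(u),q_{1-\alpha/2}(u)]\big),\\
\big|F(c_2(x)\mid u)-F(c_1(x)\mid u)-(1-\alpha)\big|.
\end{gather*}
In each case $g$ takes values in $[0,1]$ and is $2M^2$-Lipschitz in $u$. For $|u|\le\omega$, let $\hat g$ be the plug-in version of $g$, truncated to $[0,1]$, so that $|\hat g-g|\le2M\Xi$. Set $\hat g=0$ elsewhere. With $\hat g$ held fixed,
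\[
|\E\,\hat g_\omega(U,X)-\E\,g(U,X)|\le2M\Xi+\P\big[|U+J/\omega|>\omega\big]+2M^2\E|J|/\omega\le2M\Xi+C/\omega .
\]
Run Algorithm~\ref{alg} with $\hat g$ on the third part, and apply~\eqref{eq:anyg} conditionally on the first two parts.
\end{proof}

\subsection{Comparing two mixtures}

Let $\nu$ be a probability measure, and let $\beta$ be drawn from a prior on a finite set. For each $\beta$, let $\ell^0_\beta$ and $\ell^1_\beta$ be probability densities with respect to $\nu$, with values in $[1/M,M]$. Put $\delta_\beta=\ell^1_\beta-\ell^0_\beta$. In model $t\in[0,1]$, the variables $Z_1,Z_2,\ldots$ are i.i.d.\ given $\beta$, with density $\ell^t_\beta=\ell^0_\beta+t\delta_\beta$. Let $Q^t_N$ be the marginal law of $(Z_1,\ldots,Z_N)$, and define the posterior mean
\[
\bar\delta_N(z)=\E_t[\delta_\beta(z)\mid Z_1,\ldots,Z_N].
\]

\begin{lemma}\label{lem:mix}
$\displaystyle\mathrm{TV}(Q^0_n,Q^1_n)^2\le11M^5\,n\,\sup_{t\in[0,1]}\E_t\|\bar\delta_{2n}\|^2_{L^2(\nu)}$.
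\end{lemma}

\begin{proof}
Let $\mathcal S_N$ be the score of $Q^t_N$ with respect to $t$, and let $I_N(t)=\E_t\mathcal S_N^2$. Then
\[
\mathrm{TV}(Q^0_n,Q^1_n)\le\tfrac12\int_0^1\E_t|\mathcal S_n|\,dt\le\tfrac12\sup_t\sqrt{I_n(t)}.
\]
Fix $t$ and write $\mathcal V=\E\|\bar\delta_{2n}\|^2$. The scores form a martingale in $N$, so $I_N$ is nondecreasing. It is therefore enough to find one $N\in\{n+1,\ldots,2n\}$ with $I_N\le42M^5n\mathcal V$.

Let $p_N(z)=\E[\ell^t_\beta(z)\mid Z_1,\ldots,Z_N]\in[1/M,M]$ be the predictive density. For each $z$, both $p_N(z)$ and $\bar\delta_N(z)$ are martingales in $N$. Differentiating the mixture density gives
\[
\mathcal S_N=\sum_{i=1}^NA_i,\qquad A_i=\frac{\bar\delta_{-i}(Z_i)}{p_{-i}(Z_i)},
\]
where the subscript $-i$ indicates conditioning on the other $N-1$ observations. Given those, $Z_i$ has density $p_{-i}$. Thus $A_i$ has conditional mean $\int\bar\delta_{-i}\,d\nu=0$, and $\E A_i^2\le M\,\E\|\bar\delta_{N-1}\|^2\le M\mathcal V$. By exchangeability,
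\begin{equation}\label{eq:fisher}
I_N\le NM\mathcal V+N(N-1)\,\E[A_{N-1}A_N].
\end{equation}

To bound the cross term, let $a=\bar\delta_{N-2}/p_{N-2}$. The conditional centering gives $\E[A_N\,a(Z_{N-1})]=\E[A_{N-1}\,a(Z_N)]=0$. Conditional independence given $\beta$ gives $\E[a(Z_{N-1})a(Z_N)]=\E(\int a\,\ell^t_\beta\,d\nu)^2\ge0$. Therefore, by Cauchy--Schwarz and symmetry,
\begin{align}
\E[A_{N-1}A_N]&\le\E\big[(A_{N-1}-a(Z_{N-1}))(A_N-a(Z_N))\big]\le\E(A_N-a(Z_N))^2\notag\\
&=\E\int\Big(\frac{\bar\delta_{N-1}}{p_{N-1}}-\frac{\bar\delta_{N-2}}{p_{N-2}}\Big)^2p_{N-1}\,d\nu\notag\\
&\le2M\,\E\|\bar\delta_{N-1}-\bar\delta_{N-2}\|^2+2M^3\,\E\int\bar\delta_{N-2}^2\,(p_{N-1}-p_{N-2})^2\,d\nu.\label{eq:cross}
\end{align}

We now sum the right side of~\eqref{eq:cross} over $2\le N\le2n$. By orthogonality of martingale increments, the first terms sum to at most $2M\mathcal V$. For the second terms, fix $z$ and put $B_i=\max_{l\le i}\bar\delta_l(z)^2$, with $B_{-1}=0$. Then
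\[
\E\sum_{l=0}^{2n-1}\bar\delta_l^2\,(p_{l+1}-p_l)^2
\le\E\sum_{i=0}^{2n-1}(B_i-B_{i-1})\sum_{l=i}^{2n-1}(p_{l+1}-p_l)^2
\le M^2\,\E B_{2n}\le4M^2\,\E\bar\delta_{2n}(z)^2 .
\]
The second inequality holds because the inner sum has conditional expectation at most $M^2$ given $Z_1,\ldots,Z_i$. The third is Doob's inequality.

Integrating over $z$, the total is at most $10M^5\mathcal V$. Hence some $N\in\{n+1,\ldots,2n\}$ has $\E[A_{N-1}A_N]\le10M^5\mathcal V/n$. For this $N$, \eqref{eq:fisher} gives $I_N\le42M^5n\mathcal V$.
\end{proof}

From now on the prior is uniform on $\{\pm d^{-1/2}\}^d$. Take $\nu=N(0,I_d)\otimes\mathrm{Unif}[0,1]$, and let $\ell^0_\beta,\ell^1_\beta$ be the conditional densities of two links with the same moments $a_0,\ldots,a_k$. Then $\delta_\beta(x,y)=\sum_{j>k}\delta_j(y)h_j(\beta^\top x)$, with $\sum_j\int\delta_j^2\,dy\le M^2$.

Let $r=\beta^\top\tilde\beta$ be the inner product of two independent draws from the posterior $\pi$ after $2n$ observations. Since $\E[h_j(\beta^\top X)h_l(\tilde\beta^\top X)]=r^j\,\I[j=l]$,
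\begin{equation}\label{eq:overlap}
\|\bar\delta_{2n}\|^2=\sum_{j>k}\Big(\int\delta_j^2\,dy\Big)\E_{\pi\otimes\pi}r^j\le M^2\sup_{j>k}\E_{\pi\otimes\pi}r^j .
\end{equation}
Because the likelihood is bounded above and below, so is the density of $\pi$ with respect to the prior. Nothing else about $\pi$ will be needed.

\begin{lemma}\label{lem:overlap}
Suppose $\pi$ has density at most $e^B$ with respect to the prior, where $B\ge1$. Then:
\begin{enumerate}[(i)]
\item $\E_{\pi\otimes\pi}|r|^j\le(e^2q/d)^{j/2}$ for every $q\ge\max\{B,j,2\}$;
\item $\E_{\pi\otimes\pi}r^j\le C_j\sum_ld^{-(j-l)/2}(B/d)^l$, where the sum is over $0\le l\le j$ with $j-l$ even, and $C_j$ depends only on $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the hypercontractive inequality~\cite[Chapter~9]{odonnell}: a polynomial $f$ of degree $l$ in independent random signs satisfies $\|f\|_q\le(q-1)^{l/2}\|f\|_2$ for $q\ge2$. With $l=1$ and $\tilde\beta$ fixed, it gives $\E_\pi|r|^q\le e^B(q/d)^{q/2}$. Part (i) follows by Jensen's inequality.

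For (ii) we first recall the level-$l$ inequality. Let $\sigma_S=\prod_{i\in S}\sqrt d\,\beta_i$ and $f=\sum_{|S|=l}(\E_\pi\sigma_S)\sigma_S$. With $q=B+1$,
\[
\|f\|_2^2=\E_\pi f\le e^{B/q}\|f\|_q\le eB^{l/2}\|f\|_2,\qquad\text{so}\qquad\sum_{|S|=l}(\E_\pi\sigma_S)^2\le e^2B^l .
\]
Expanding the power gives $\E_{\pi\otimes\pi}r^j=d^{-j}\sum_SN_j(S)(\E_\pi\sigma_S)^2$. Here $N_j(S)$ counts the $j$-tuples of coordinates in which exactly the elements of $S$ occur an odd number of times. It vanishes unless $j-|S|$ is even and nonnegative, and it is at most $C_jd^{(j-|S|)/2}$.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:wave}
There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. For each $K\ge1$, there is a $C_0\sqrt K$-Lipschitz function $\gamma:\R\to[-1,1]$ with $\E|\gamma(U)|\ge c_0$ and $\E[\gamma(U)U^j]=0$ for $0\le j<K$.
\end{lemma}

\begin{proof}
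Let $R$ be a sum of $K$ independent uniform variables on $[-1/(2\sqrt K),1/(2\sqrt K)]$. Then $\E e^{tR}\le e^{t^2/24}$ for all $t$, and hence $\E e^{2R^2}\le C$. Let $\chi$ be the density of $R$ plus an independent $N(0,1/4)$ variable. Since $(u-R)^2\ge u^2/2-R^2$,
\[
\chi(u)+|\chi'(u)|\le C\,\E e^{-3(u-R)^2/2}\le Ce^{-3u^2/4}.
\]
Thus $\chi/\varphi$ and its derivative are bounded by absolute constants.

Put $\xi=2\pi\sqrt K$ and $\gamma(u)=c\sin(\xi u)\chi(u)/\varphi(u)$, with $c$ small enough that $|\gamma|\le1$. The Lipschitz bound follows. The characteristic function of $\chi$ has zeros of order $K$ at $\xi$ and at $2\xi$. The first zero gives the vanishing moments. The second gives $\E|\gamma(U)|\ge c\int\sin^2(\xi u)\chi(u)\,du=c/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
\emph{Two links.} Let $\tau=1-\alpha/2$, $\zeta=\alpha(1-\alpha)/6$ and $\kappa=1/250$. Define
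\[
b_1(y)=(\zeta-|y-\tfrac12|)_+,\quad b_2(y)=(\zeta-|y-\tau-\zeta|)_+,\quad b_3(y)=\min\{\zeta,(2\zeta-|y-\tau|)_+\}.
\]
With $\gamma$ from Lemma~\ref{lem:wave} and $t\in[0,1]$, let
\[
F_t(y\mid u)=y+\kappa\big\{\tanh(u)\,b_1(y)+b_2(y)+t\,\gamma(u)\,b_3(y)\big\},\qquad y\in[0,1].
\]
These are distribution functions with densities in $[1-2\kappa,1+2\kappa]$. Their moments $a_0,\ldots,a_{K-1}$ do not depend on $t$. Also,
\[
a_1(1/2)=\kappa\zeta\,\E[U\tanh U]=\kappa\zeta\,\E\cosh^{-2}U\ge\kappa\zeta\,\E e^{-U^2}\ge\kappa\zeta/2\ge\lambda.
\]
Take $t=1/(C_0\sqrt K)$. Then $F_0$ and $F_t$ both belong to $\F$.

The lower quantile is $\alpha/2$ under both links. Under $F_0$ the upper quantile is $\tau$, so $\hat C$ is the oracle and $D(\hat C)=\Delta(\hat C)=0$. Under $F_t$ the upper quantile is $\tau+x(u)$, where $x+\kappa x_+=-\kappa\zeta t\gamma(u)$. That is,
\[
x(u)=-\kappa\zeta t\,\big\{\gamma(u)_+-\gamma(u)_-/(1+\kappa)\big\}.
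\]
Now $\E\gamma(U)_+=\E\gamma(U)_-\ge c_0/2$. Under $F_t$ we have $W=W(F_0)+\E x(U)$, $D(\hat C)=\E|x(U)|$ and $\Delta(\hat C)=\kappa\zeta t\,\E|\gamma(U)|$. Therefore, for each target and every $\beta$,
\begin{equation}\label{eq:gap}
|\theta(F_t)-\theta(F_0)|\ge c/\sqrt K .
\end{equation}

\emph{Indistinguishability.} The minimax risk is nonincreasing in $n$, and $\eps$ is of constant order for $n\le\lceil\sqrt d\,\rceil$. We may thus assume $n\ge\sqrt d$. Choose
\[
K=\lceil4\log d/\log(ed/n)\rceil\le5/\eps^2.
\]
Along the segment between the two links, the posterior after $2n$ observations has density at most $\{(1+2\kappa)/(1-2\kappa)\}^{2n}\le e^{n/25}$. For large $d$, Lemma~\ref{lem:overlap}(i) applies with $q=n/e^3$ and gives
\[
\sup_{j\ge K}\E_{\pi\otimes\pi}r^j\le\E_{\pi\otimes\pi}|r|^K\le\big(n/(ed)\big)^{K/2}\le d^{-2}.
\]
By Lemma~\ref{lem:mix} and~\eqref{eq:overlap}, the two mixtures satisfy $\mathrm{TV}^2\le C/d$. The targets do not depend on $\beta$, so the two-point bound gives
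\begin{equation}\label{eq:lecam}
R_{n,d}(\theta)\ge\tfrac12\,|\theta(F_t)-\theta(F_0)|\,(1-\mathrm{TV}).
\end{equation}
Together with~\eqref{eq:gap}, this proves the claim.
\end{proof}

The bound on $\mathrm{TV}$ used no Lipschitz property, so it also holds for $t=1$. The function $g=\gamma(u)\I[y\le\tau]/(C_0\sqrt K)$ is allowed in Theorem~\ref{thm:free}, with $\psi=\psi_{1/2}$. Its expectations under $F_0$ and $F_1$ differ by at least $c/\sqrt K$. Hence the rate in that theorem cannot be improved.

\subsection{The thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
(i) Suppose $F\equiv_k\tilde F$ and $n\ll d^{(k+1)/(k+2)}$. After a reflection, the moments of the two links agree up to order $k$. The posterior after $2n$ observations has density at most $e^B$, with $B=4n\log M$. If $k\ge1$, we may enlarge $n$ so that $n\ge\sqrt d$. Lemma~\ref{lem:overlap}(ii) then gives
\[
\E_{\pi\otimes\pi}r^j=O\big((n/d)^{k+1}\big)\qquad\text{for }k<j\le2k+2,
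\]
uniformly in the data. For $k=0$ the same bound holds without enlarging $n$, by the cases $j=1,2$ of the lemma. For $j>2k+2$, use $r^j\le r^{2k+2}$. By Lemma~\ref{lem:mix} and~\eqref{eq:overlap},
\begin{equation}\label{eq:tv}
\mathrm{TV}^2=O\big(n^{k+2}/d^{k+1}\big)\to0 .
\end{equation}
The sum of the two worst-case errors of any test is at least $1-\mathrm{TV}$, which proves the first claim.

Now let $n\gg d^{k/(k+1)}$, discarding observations if $n>d$. We claim that there are estimates $\hat a_j$ with
\begin{equation}\label{eq:consistent}
\max_{j\le k}\|\hat a_j-a_j\|_\infty\to0\quad\text{in probability, uniformly in $F\in\F$ and $\beta$},
\end{equation}
where the $a_j$ are the moments of the true link or of its reflection. For $k=0$, use the empirical distribution function. For $k\ge1$, we have $\eta\to0$ and $\Lambda^k/n\to0$. Then~\eqref{eq:consistent} follows from Step~1 in the proof of Theorem~\ref{thm:rate}(i) and from Lemma~\ref{lem:moments}. If $F\not\equiv_k\tilde F$, the test that selects the link whose moments are closest to the $\hat a_j$, up to reflection, is consistent.

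(ii) The two-point bound~\eqref{eq:lecam}, applied to any pair $F\equiv_k\tilde F$ and combined with~\eqref{eq:tv}, gives $\liminf R_{n,d}(W)\ge\Gamma_k$.

For the converse, fix $s>0$. Let $\hat\F$ be the set of links in $\F$ whose moments up to order $k$ are uniformly within $s$ of the $\hat a_j$. Estimate $W$ by the midpoint of its range over $\hat\F$, or by $0$ if $\hat\F$ is empty. Reflection preserves both $\F$ and $W$. By~\eqref{eq:consistent},
\[
\limsup R_{n,d}(W)\le\tfrac12\sup\Big\{|W(F)-W(\tilde F)|:\ F,\tilde F\in\F,\ \max_{j\le k}\|a_j-\tilde a_j\|_\infty\le2s\Big\}.
\]
By dominated convergence and the lower bound on the density, the moments and $W$ are continuous under locally uniform convergence of links. By the Arzel\`a--Ascoli theorem, $\F$ is compact in that topology. The right side therefore tends to $\Gamma_k$ as $s\to0$.

Finally, \eqref{eq:gap} gives $\Gamma_k\ge c/\sqrt K$. If two links have the same moments up to order $k$, Lemma~\ref{lem:recover} shows that they differ by at most $C/\sqrt K$ for $|u|\le\omega$. The same then holds for their quantiles. Since $\P[|U|>\omega]\le1/\omega$, we obtain $\Gamma_k\le C/\sqrt K$.
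\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Write $\theta(\hat C)=\E\,g(\beta^\top X,\hat C(X))$ as in Step~3 above, where now $g(u,I)\in[0,1]$ is viewed as a function of the interval $I$. It is Lipschitz in the endpoints of $I$, uniformly in $u$. Draw $\beta$ from the prior, and let $\pi$ be the posterior after $n$ observations. Conditioning on these observations and on the test point $X$ gives
\[
\E\,\theta(\hat C)\ge\E\min_I\int g(\beta^\top X,I)\,d\pi(\beta).
\]
For fixed $I$ and $\pi$, the integral has mean $\theta(I)$. Expanding $g(\cdot,I)$ in Hermite polynomials shows that its variance is at most $\E_{\pi\otimes\pi}|r|$. This is $O(\sqrt{n/d})=o(1)$ by Lemma~\ref{lem:overlap}(i). A finite net of intervals makes the convergence uniform in $I$, and the claim follows.
\end{proof}

\end{document}
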